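# How Much Exploration Does Multiclass Bandit Prediction Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner in multiclass bandit prediction is told only whether its label was right, so it must sometimes depart from its greedy prediction. We determine how often it must do so. Consider $K\ge3$ classes, $T$ rounds and an adaptive adversary, with regret measured against the hinge loss of linear classifiers of norm at most $B$. With $N$ expected departures, the optimal dimension-free regret is $\Theta(\min\{T,BT\sqrt{K/N}\})$ until $N$ reaches the order of $K(BT)^{2/3}$. A constant factor later it drops to $O(B\sqrt{KT})$, which a linear-time algorithm attains.

We also determine what can be gained by learning the exploration rate from past performance alone. Over all such rules and all model updates, the optimal regret in dimension $d$, against classifiers of total hinge loss $O(L)$, is $\min\{(B^2KLT)^{1/3},(BKT)^{1/2}(dK)^{1/4}\}$ up to a factor $O(\sqrt{\log T})$, provided $d$ and $L$ are not too small. In high dimension, Banditron with a fixed rate is already minimax optimal among these learners.

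**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]: Learning

**General Terms:** Theory, Algorithms

**Keywords:** Bandit Feedback, Multiclass Classification, Exploration Rate, Lower Bounds

## 1. INTRODUCTION

Exploration is how a learner finds out about actions that its model does not recommend. In binary classification it is unnecessary: a wrong guess identifies the right label, and the Perceptron has $O(\sqrt T)$ regret against the hinge loss. With three or more classes a wrong guess leaves the label unknown, and the learner must decide how often to try something else.

Banditron [10] makes this decision with one parameter. It guesses uniformly with probability $\gamma$ and otherwise follows its model, which gives regret $O(T^{2/3})$. Valizadegan, Jin and Wang [13] proposed to learn $\gamma$ from running counts of successes and failures. Two of their three rules did well in experiments, yet all three analyses ended at $T^{2/3}$. The authors pointed out that mistake bounds tend to be loose. Later, Gaptron [14] reached $O(\sqrt T)$, but it may guess on a constant fraction of all rounds.

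This suggests studying the tradeoff itself. What is the least regret possible with a given amount of exploration, and can a rate learned from past performance attain it? We obtain two answers.

- **The tradeoff has a jump.** For fixed $B$ and $K$, the optimal regret with $N$ exploratory predictions is of order $T/\sqrt N$ until $N\approx T^{2/3}$. There it falls from $T^{2/3}$ to $O(\sqrt T)$. Our algorithm reduces the exploration needed for $\sqrt T$ regret from linear to $O(K(BT)^{2/3})$, which is optimal in all three parameters for large $T$ (Corollary 3).
- **A rate that ignores the current instance cannot make the jump in high dimension.** This holds for every model update, efficient or not. Learning the rate does give optimal adaptation to the noise level. In low dimension, a new update obtains regret $\tilde O(d^{1/4}\sqrt T)$ with a fixed rate, and this is also optimal (Corollary 7).

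Section 2 discusses earlier work. Section 3 establishes the tradeoff, Section 4 treats rates learned from past performance, and Section 5 states what remains open.

## 2. RELATED WORK

Beygelzimer et al. [2] kept the exploration of Banditron and changed its update. They obtained $\tilde O(\sqrt{dT})$ regret for losses between the hinge and the squared hinge. For the hinge itself their guarantee is $\tilde O((LT)^{1/3}+\sqrt T)$, which they note is implicit in [10]. Foster and Krishnamurthy [8] obtained dimension-dependent $\sqrt T$ regret for a hinge-type loss, using continuous exponential weights and randomized predictions. Van der Hoeven [14] obtained $O(BK\sqrt T)$ for the hinge loss by letting the gap between the surrogate and zero-one losses pay for randomization. Our Algorithm 1 builds on this idea. It was extended to feedback graphs in [15], and it gives $O(B\sqrt{KT})$ for the base-2 logistic loss [12]. These gap-based methods do not limit the number of non-greedy predictions.

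Among lower bounds, Filmus et al. [7] compare deterministic with freely randomized learners for general classes. Dani and Hayes [5] prove a $T^{2/3}$ bound for every tuning of Exp3. The rate $T/\sqrt N$ is familiar from label-efficient prediction [4], where there is no jump. These results do not charge the comparator its hinge loss, which can exceed its zero-one loss by $\Omega(T)$.

Our adversary borrows the repetition of orthogonal instances from [6], and the threshold on the exploration probability from apple tasting [9]. We know of no earlier lower bound on hinge-loss regret in terms of the amount of exploration.

## 3. THE TRADEOFF BETWEEN EXPLORATION AND REGRET

### 3.1 Preliminaries

Throughout, $K\ge3$ and $B\ge2$, and learners know $B$ and $T$. We write $[\cdot]$ for an indicator and $\mathbf 1_k$ for the $k$th unit vector of $\mathbb R^K$.

In round $t$ the adversary chooses $x_t\in\mathbb R^d$ with $|x_t|_2\le1$ and a label $y_t$. It knows the learner's rule and earlier predictions, but not the current random draw. The learner sees $x_t$, draws $\tilde y_t$ from a distribution $p_t$, and observes $[\tilde y_t=y_t]$.

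The learner's *view* consists of $x_t$ and all earlier instances, predictions and feedback, and $p_t$ is a function of the view. This covers private randomness, by taking $p_t$ to be the conditional law of $\tilde y_t$ given the view. The *greedy label* $\hat y_t$ is a most likely label under $p_t$. A learner has *exploration budget* $N$ if $\mathbb E\sum_t[\tilde y_t\ne\hat y_t]\le N$ against every adversary.

A comparator is a fixed matrix $U=(u_1,\dots,u_K)\in\mathbb R^{d\times K}$ with $|U|_F\le B$. Its hinge loss and the learner's regret are
$$\ell_t(U)=\Big(1+\max_{k\ne y_t}u_k^\top x_t-u_{y_t}^\top x_t\Big)_+,\qquad R=\mathbb E\sum_{t=1}^T\big([\tilde y_t\ne y_t]-\ell_t(U)\big).$$
All our algorithms sample as Banditron does:
$$p_t(k)=(1-\gamma_t)[k=\hat y_t]+\gamma_t/K. \tag{1}$$

Both lower bounds use the following object.

**DEFINITION 1.** *An $(n,g,\alpha)$-family consists of distinct unit vectors $z_0,\dots,z_n$ and label sets $G_1,\dots,G_n$ of size $g\ge3$ with the following property. For every choice of $h_i\in G_i$, some comparator has hinge loss $0$ on $(z_0,1)$, loss $1-\alpha$ on each $(z_i,h_i)$, and loss $1+\alpha$ on each $(z_i,k)$ with $k\in G_i\setminus\{h_i\}$.*

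**PROPOSITION 1.** *(a) If $d\ge n+1$, a family exists with $g=K$ and $\alpha=\min\{1,B/\sqrt{2n}\}$. (b) If $d\ge K$ and $n\le\lceil dK/15\rceil$, a family exists with $g=3$ and $\alpha=\min\{1,B/(4\sqrt n)\}$.*

PROOF. (a) Take the $z_i$ orthonormal and $U=z_0\mathbf 1_1^\top+\alpha\sum_i z_i\mathbf 1_{h_i}^\top$. Then $|U|_F^2=1+\alpha^2n\le B^2$.

(b) Fix $J=\lfloor K/3\rfloor\ge K/5$ disjoint triples of labels. Take orthonormal vectors $z_0,e_1,\dots,e_I,e'_1,\dots,e'_J$, where $I=d-J-1\ge d/3$. Since $IJ\ge n$, we can select $n$ pairs $(i,j)$. Give pair $(i,j)$ the instance $(e_i+e'_j)/\sqrt2$ and the $j$th triple.

Start from $U=z_0\mathbf 1_1^\top$. For each triple $j$ in use, add $\sqrt2\alpha e'_j$ to its three columns. For each selected pair $(i,j)$, add $\sqrt2\alpha e_i$ to the column of its chosen label. Then $|U|_F^2\le1+8\alpha^2n\le B^2$. On the instance of a pair, the chosen label scores $2\alpha$, the rest of its triple scores $\alpha$, and all other labels score at most $\alpha$. □

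Given a family, we define a randomized adversary. Independently for each $i$, it draws a uniform ordered pair $(h_i,h'_i)$ of distinct labels in $G_i$. Let $U$ be the comparator for the $h_i$. All indices $1,\dots,n$ start *open*, and there are two kinds of round.

- An *easy* round presents $(z_0,1)$.
- A *hard* round presents $z_i$ for the first open $i$. The label is $h_i$ if $\hat y_t\ne h_i$, and $h'_i$ otherwise. The greedy label is therefore always wrong.

In a hard round, a prediction in $G_i\setminus\{\hat y_t\}$ is a *probe*, and a probe in $\{h_i,h'_i\}$ is a *hit*. Index $i$ closes at its first hit or its $\lfloor g/2\rfloor$th probe, whichever comes first. The kind of each round may depend on the earlier part of the view and on the earlier closing times.

Let $\mathcal F_t$ consist of the view and those closing times. Let $q_t$ be the probability of a probe given $\mathcal F_t$, with $q_t=0$ in easy rounds.

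**PROPOSITION 2.** *In every hard round,*
$$\mathbb E\big[[\tilde y_t\ne y_t]-\ell_t(U)\mid\mathcal F_t\big]\ge\frac\alpha3-\frac{4q_t}{g}. \tag{2}$$
*The expected number of indices that close is at most $7\,\mathbb E\sum_tq_t/g$.*

PROOF. Let $i$ be the current index and $S\subseteq G_i$ the labels not yet probed for it. Then $|S|\ge\lceil g/2\rceil+1\ge3$.

A correct prediction in a hard round is a hit. Hence the likelihood of $\mathcal F_t$ depends on $(h_i,h'_i)$ only through the condition that both labels lie in $S$. Given $\mathcal F_t$, the pair is therefore uniform among ordered pairs of distinct labels of $S$, and it is independent of $\tilde y_t$.

It follows that $h_i=\hat y_t$ with probability at most $1/3$, so the expected hinge loss is at most $1-\alpha+2\alpha/3$. A hit has probability at most $2q_t/|S|\le4q_t/g$. This gives (2).

Finally, the number of closed indices is at most the number of hits plus the number of probes divided by $\lfloor g/2\rfloor\ge g/3$. □

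A lower bound on the regret averaged over the pairs also holds for some fixed choice of them. That choice gives a fixed comparator and a deterministic adaptive adversary.

### 3.2 Bounding the Regret using the Budget

**THEOREM 1.** *Let $d\ge14N/K+2$. For every learner with exploration budget $N$, some adversary and comparator give*
$$R\ge\frac T{36}\min\Big\{1,B\sqrt{K/N}\Big\}-\frac{4N}K .$$

PROOF. Use Proposition 1(a) with $n=\lfloor14N/K\rfloor+1$, and play hard rounds while any index is open. Every probe is a non-greedy prediction, so $\mathbb E\sum_tq_t\le N$.

By Proposition 2 and Markov's inequality, all indices close with probability at most $7N/(Kn)\le1/2$. The expected number of hard rounds is thus at least $T/2$. Easy rounds have nonnegative regret, so (2) gives $R\ge\alpha T/6-4N/K$. Since $n\le15\max\{1,N/K\}$, we have $\alpha\ge\frac16\min\{1,B\sqrt{K/N}\}$. □

The two terms balance when $N$ is of the order of
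$$N^*=K(BT)^{2/3}.$$
The negative term reflects a real effect: when the greedy label is wrong, a random guess is right with probability $1/K$. We next show that a learner can collect this gain.

### 3.3 Choosing γ using the Margin

Algorithm 1 counts the rounds in which its two best scores are close, and sets both its exploration rate and its step size from this count. It takes $O(dK)$ time per round. Here $\Pi$ is the Euclidean projection onto $\{|W|_F\le B\}$.

**Algorithm 1.** Parameters: $\gamma\in(0,1]$, rates $\rho_j\in(0,1/2]$, and steps $\eta_0\ge\eta_1\ge\dots>0$. Start with $W=0$ and $j=0$. In round $t$:

1. Let $\hat y_t$ be the label with the highest score $w_k^\top x_t$. Call the round *close* if the two highest scores differ by at most $1/2$.
2. If the round is close, increase $j$ by one and set $\gamma_t=\rho_j$. Otherwise set $\gamma_t=\gamma$.
3. Draw $\tilde y_t$ from (1).
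4. If $\tilde y_t=y_t$, and either the round is close or $\tilde y_t\ne\hat y_t$, let $\bar y_t$ be the best-scoring label other than $y_t$ and set
$$W\leftarrow\Pi\Big(W+\frac{\eta_j}{p_t(y_t)}\,x_t(\mathbf 1_{y_t}-\mathbf 1_{\bar y_t})^\top\Big).$$

**PROPOSITION 3.** *Let $m$ be the number of close rounds. Algorithm 1 satisfies $R\le\mathbb E\big[2B^2/\eta_m+\sum_tc_t\big]$, where*
$$c_t=\begin{cases}\eta_jK/\rho_j-\rho_j/K&\text{in the $j$th close round},\\ \max\{\gamma,\ \eta_0K/\gamma-1/2\}&\text{in any other round.}\end{cases}$$

PROOF. If the round is close or $y_t\ne\hat y_t$, put $f_t(V)=1-(v_{y_t}-v_{\bar y_t})^\top x_t$. Otherwise put $f_t\equiv0$. In both cases $f_t(U)\le\ell_t(U)$.

The algorithm is projected gradient descent with the unbiased estimates $Z_t=[\tilde y_t=y_t]\nabla f_t/p_t(y_t)$. Their conditional second moments are at most $2K/\gamma_t$. Write $W_t$ and $j_t$ for the matrix and counter used in round $t$. The usual telescoping [16] gives, on every path,
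$$\sum_t\langle Z_t,W_t-U\rangle\le\frac{2B^2}{\eta_m}+\frac12\sum_t\eta_{j_t}|Z_t|_F^2 .$$
Since $j_t$ is fixed before the draw, it suffices to show that $c_t$ bounds
$$1-p_t(y_t)-f_t(W_t)+[f_t\not\equiv0]\,\eta_{j_t}K/\gamma_t .$$
There are four cases.

- If the round is close and $\hat y_t\ne y_t$, then $p_t(y_t)=\rho_j/K$ and $f_t(W_t)\ge1$.
- If it is close and $\hat y_t=y_t$, then $1-p_t(y_t)=\rho_j-\rho_j/K$ and $f_t(W_t)\ge1/2\ge\rho_j$.
- If it is not close and $\hat y_t\ne y_t$, then $f_t(W_t)\ge3/2$.
- If it is not close and $\hat y_t=y_t$, then $f_t\equiv0$ and $1-p_t(y_t)\le\gamma$.

Each case gives the required bound. □

**THEOREM 2.** *(a) For $0<N\le T/2$, Algorithm 1 can be tuned to have budget $N$ and regret at most $4BT\sqrt{K/N}$. (b) For $T\ge4B^2K$, it can be tuned to have budget $4N^*$ and regret at most $4B\sqrt{KT}$.*

PROOF. (a) Take $\rho_j=\rho=N/T$, $\eta_j=\eta=B\sqrt{\rho/(KT)}$ and $\gamma=\min\{\rho,2B\sqrt{K/T}\}$. The budget is at most $\rho T=N$.

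Let $\xi=\eta K/\rho=B\sqrt{K/N}$. Then $\gamma\le2\xi$, and $\eta K/\gamma$ equals either $\xi$ or $\sqrt\rho/2$. Hence $c_t\le2\xi$ in every round. Also $2B^2/\eta=2\xi T$, so $R\le4\xi T$.

(b) With $r_j=(B^2/j)^{1/3}$, take
$$\gamma=2B\sqrt{K/T},\quad \eta_0=\frac{\gamma}{2K},\quad \rho_j=\min\{\tfrac12,\,2Kr_j\},\quad \eta_j=\min\{\eta_0,\,2r_j^2\}.$$
The budget is at most $\gamma T+2K\sum_{j\le T}r_j\le2B\sqrt{KT}+3N^*\le4N^*$.

A round that is not close has $c_t=\gamma$. In the $j$th close round, $c_t\le r_j-2r_j$ if $\rho_j=2Kr_j$, and $c_t\le\gamma-1/(2K)$ if $\rho_j=1/2$. Therefore
$$\sum_tc_t\le2B\sqrt{KT}-\sum_{j\le m}\min\Big\{r_j,\frac1{2K}\Big\}. \tag{3}$$

On paths where $\eta_m=\eta_0$, we have $2B^2/\eta_m=2B\sqrt{KT}$, as required. On the other paths,
$$2r_m^2<B/\sqrt{KT}\le r_m^{3/2}/\sqrt K,$$
so $r_m<1/(4K)$. The subtracted sum in (3) is then at least $mr_m=B^2/r_m^2=2B^2/\eta_m$, and it cancels that term. □

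Let $R^*(N)$ be the minimax regret with budget $N$, in the worst dimension.

**COROLLARY 3.** *Let $T\ge K^3B^2$, or equivalently $N^*\le T$. Then*
$$\frac1{72}\le\frac{R^*(N)}{\min\{T,\ BT\sqrt{K/N}\}}\le4\quad\text{for }N\le\frac{N^*}{100},$$
*whereas $R^*(N)\le4B\sqrt{KT}$ for $N\ge4N^*$.*

PROOF. The upper bounds follow from Theorem 2 and $R\le T$. For $N\le N^*/100$ we have $4N/K\le T/75$. We also have $(N/K)^{3/2}\le BT/1000$, which gives $4N/K\le BT\sqrt{K/N}/250$. So the negative term in Theorem 1 is at most half of the positive one. □

**Remark I.** With budget $N^*/100$, every learner has regret $\Omega((BT)^{2/3})$. Multiplying the budget by a constant divides the regret by at least the order of $(T/(K^3B^2))^{1/6}$, which is unbounded in $T$.

## 4. LEARNING γ FROM PAST PERFORMANCE

Call a learner *blind* if it samples from (1) with a rate $\gamma_t\in[0,1]$ determined by its view of the first $t-1$ rounds. Its greedy label may be any function of the full view, so the model and its update are unrestricted. Banditron, the three families of rules in [13], and the algorithm of [2] are all blind.

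In this section $L$ is any number with $B\sqrt{KT}\le L\le T$. In particular, $T\ge B^2K$.

### 4.1 A Lower Bound for Every Blind Learner

**THEOREM 4.** *Let $d\ge\max\{K,B^2/K\}$. For every blind learner, some adversary and comparator give $\sum_t\ell_t(U)\le12L$ and*
$$R\ge\frac1{96}\min\Big\{(B^2KLT)^{1/3},\ (BKT)^{1/2}(dK)^{1/4}\Big\}.$$

PROOF. Put
$$\nu=\min\Big\{dK,\Big(\frac{BL^2}{KT}\Big)^{2/3}\Big\},\qquad n=\lceil\nu/16\rceil,\qquad\alpha=\frac B{4\sqrt n}.$$
Since $\nu\ge B^2\ge4$, we have $\alpha\le1$ and $n\le\nu/4$. Proposition 1(b) provides an $(n,3,\alpha)$-family. Define
$$\Phi=\sqrt{\alpha nKT},\qquad\theta=\frac{\Phi}{8T},\qquad H=\lceil nK/\theta\rceil .$$
We have $n/\alpha=4n^{3/2}/B\le L^2/(2KT)$. This implies $\theta\le\alpha/8$ and $nK/\theta\le8L/\sqrt2$, so $H\le6L$.

Call the attack *live* while some index is open and fewer than $H$ hard rounds have been played. The adversary plays a hard round exactly when the attack is live and $\gamma_t\le\theta$. It can do so because $\gamma_t$ does not depend on $x_t$. The total hinge loss is at most $2H\le12L$.

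In a hard round $q_t\le3\theta/K$, so by (2) its conditional regret is at least $\alpha/3-4\theta/K\ge\alpha/6$. An easy round has conditional regret at least $(1-1/K)\gamma_t\ge0$. In particular, every live round has conditional regret at least $2\theta/3$.

If the attack stays live throughout with probability at least $1/2$, then $R\ge\theta T/3=\Phi/24$. Otherwise, let $Y$ count the hard rounds. Proposition 2 and Markov's inequality give
$$\frac12\le\frac{7\theta\,\mathbb EY}{nK}+\frac{\mathbb EY}H\le\frac{8\theta\,\mathbb EY}{nK},$$
so $R\ge\alpha\,\mathbb EY/6\ge\Phi/12$.

The theorem follows from $\Phi\ge(BKT)^{1/2}\nu^{1/4}/4$. □

### 4.2 Attaining the Bound in High Dimension

Banditron starts at $W=0$, takes the best-scoring label as $\hat y_t$, and adds
$$x_t\big([\tilde y_t=y_t]\mathbf 1_{y_t}/p_t(y_t)-\mathbf 1_{\hat y_t}\big)^\top$$
to $W$. Following [13], let $\tau_t=1-[\hat y_t=\tilde y_t=y_t]$, which is observable, and let $A_t=\sum_{i\le t}\tau_i$. We use the rate
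$$\gamma_t=\frac{\kappa}{2T}(1+A_{t-1})^{1/3},\qquad\kappa=(B^2KT)^{1/3}, \tag{4}$$
which never exceeds $1/2$. It has the form of the $\tau$-based rule of [13], and its analysis is a self-confident tuning argument in the sense of [1].

**THEOREM 5.** *Banditron with the fixed rate $\frac12(B^2K/T)^{1/3}$ has $R\le4(B^2KT^2)^{1/3}$. With the rate (4), which does not use $L$, it has $R\le10(B^2KLT)^{1/3}$ whenever $\mathbb E\sum_t\ell_t(U)\le12L$.*

PROOF. We first recall the argument of [10]. The update has conditional mean $x_t(\mathbf 1_{y_t}-\mathbf 1_{\hat y_t})^\top$. The inner product of this mean with $W$ is at most $0$, and with $U$ it is at least $[\hat y_t\ne y_t]-\ell_t(U)$. The conditional second moment of the update is at most $1+2K[\hat y_t\ne y_t]/\gamma_t$.

Apply Cauchy–Schwarz to $\mathbb E\langle U,W\rangle$ for the final $W$, and use $[\hat y_t\ne y_t]\le\tau_t\le[\hat y_t\ne y_t]+[\tilde y_t\ne\hat y_t]$. This gives
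$$R\le\mathbb EA_T-\mathbb E\sum_t\ell_t(U)\le\mathbb E\sum_t\gamma_t+B\sqrt{2K\,\mathbb E\sum_t\tau_t/\gamma_t}+B\sqrt T. \tag{5}$$
Substituting the fixed rate and $\tau_t\le1$ proves the first claim.

For the rate (4), we have $\sum_t\tau_t/\gamma_t\le(2T/\kappa)\sum_{j\le A_T}j^{-1/3}\le3TA_T^{2/3}/\kappa$. Put $\bar A=1+\mathbb EA_T$. By Jensen's inequality, the right side of (5) is at most $3\kappa\bar A^{1/3}+B\sqrt T$.

Since $\kappa\le L^{2/3}$, it follows that $\bar A\le14L+3L^{2/3}\bar A^{1/3}$, and hence $\bar A\le27L$. Thus $R\le9\kappa L^{1/3}+B\sqrt T\le10\kappa L^{1/3}$. □

### 4.3 Attaining the Bound in Low Dimension

To attain the second term of Theorem 4 we change the update. When the greedy label $a$ fails, the learner provisionally treats a substitute label $b$ as correct. Exploration supplies an importance-weighted correction when the truth is a third label. The key is to choose $b$ so that the learner's own uncertainty pays for the variance of this correction.

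Assume $dK\ge B^2$ and put $\sigma=B/\sqrt{dK}\le1$.

**Algorithm 2.** Parameters: $\gamma\le1/2$ and $\eta=c\gamma/(K\sigma)$, for a small absolute constant $c$. Let $\pi_1=\mathcal N(0,\sigma^2I)$ on matrices $V\in\mathbb R^{d\times K}$. In round $t$, write $s_k=v_k^\top x_t$ and do the following.

1. Let $\hat y_t=a$ maximize $\mathbb E_{\pi_t}s_k$.
2. For $k\ne a$, put $P_k=\mathbb E_{\pi_t}(s_k-s_a)_+$ and $Q_k=\mathbb E_{\pi_t}(s_a-s_k)_+$. Let $b\ne a$ maximize $2P_k-Q_k$.
3. Draw $\tilde y_t$ from (1) with $\gamma_t=\gamma$.
4. With $D=s_a-s_b$ and $\Delta_y=(s_b-s_a)_++s_b-s_y$, set
$$\hat f_t=\frac{[\tilde y_t=a\ne y_t]}{p_t(a)}D+\frac{[\tilde y_t=y_t\notin\{a,b\}]}{p_t(y_t)}\Delta_{y_t},\qquad\pi_{t+1}\propto\pi_te^{-\eta\hat f_t}.$$

Every $\hat f_t$ is convex in $V$. We use two standard facts about a density proportional to $\exp(-|V|_F^2/(2\sigma^2)-\phi(V))$ with $\phi$ convex.

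- **(F1)** Every $\Lambda$-Lipschitz function $F$ satisfies $\ln\mathbb Ee^{z(F-\mathbb EF)}\le z^2\sigma^2\Lambda^2/2$ for all real $z$ [11].
- **(F2)** Every linear function $F$ satisfies $(\mathbb EF^2)^{1/2}\le C_0\,\mathbb E|F|$, with $C_0$ an absolute constant [3].

**PROPOSITION 4.** *Let $\psi_t=\ln\mathbb E_{\pi_t}e^{-\eta\hat f_t}$. If $c$ is small enough, the mean of $\psi_t$ over the draw of $\tilde y_t$ is at most $2\eta^2\sigma^2$.*

PROOF. Write $y=y_t$. Expectations and norms in this proof are under $\pi_t$. If $y=a$ then $\psi_t=0$, so assume $y\ne a$.

The two events in Step 4 are disjoint. By (F1) and $p_t(a)\ge1/2$, the first contributes
$$p_t(a)\ln\mathbb Ee^{-\eta D/p_t(a)}\le-\eta\,\mathbb ED+2\eta^2\sigma^2. \tag{6}$$
As $\mathbb ED\ge0$, this settles the case $y=b$.

Now let $y\notin\{a,b\}$. Note that $D+\Delta_y=\max(s_a,s_b)-s_y$, and define
$$\Gamma=\mathbb E(D+\Delta_y)=P_b+(Q_y-P_y).$$
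Both summands are nonnegative, the second by the choice of $a$. The choice of $b$ gives
$$Q_b+P_y\le2P_b+(Q_y-P_y)\le2\Gamma .$$
Hence $P_b+Q_b\le3\Gamma$ and $P_y+Q_y\le5\Gamma$. Since $|\Delta_y|\le2|s_b-s_a|+|s_a-s_y|$, (F2) yields $\|\Delta_y\|_2\le11C_0\Gamma$.

Put $\lambda=\eta/p_t(y)=c/\sigma$ and $X=-\lambda(\Delta_y-\mathbb E\Delta_y)$. The function $\Delta_y$ is $5$-Lipschitz, so by (F1) the variable $X$ is sub-Gaussian with parameter $5c$. Consequently $\|Xe^{|X|}\|_2\le C_1c$ for $c\le1$, with $C_1$ an absolute constant. For small enough $c$,
$$\ln\mathbb Ee^X\le\mathbb E(e^X-1-X)\le\|X\|_2\,\|Xe^{|X|}\|_2\le11C_0C_1c\,\lambda\Gamma\le\lambda\Gamma .$$
The second event therefore contributes at most $-\eta\,\mathbb E\Delta_y+\eta\Gamma=\eta\,\mathbb ED$. Adding (6) completes the proof. □

**THEOREM 6.** *For $dK\ge B^2$ and a suitable fixed $\gamma$, Algorithm 2 has*
$$R=O\big((BKT\ln(eT))^{1/2}(dK)^{1/4}\big).$$

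PROOF. The conditional mean $f_t$ of $\hat f_t$ equals $0$ if $y_t=a$, equals $s_a-s_b$ if $y_t=b$, and equals $\max(s_a,s_b)-s_{y_t}$ otherwise. In each case $f_t(U)\le\ell_t(U)-[\hat y_t\ne y_t]$.

Let $\pi^*=\mathcal N(U,(\sigma/T)^2I)$. The expected maximum of two standard Gaussians is below $1$, so $\mathbb E_{\pi^*}f_t\le f_t(U)+1/T$. Moreover,
$$\mathrm{KL}(\pi^*\|\pi_1)\le\frac{B^2}{2\sigma^2}+dK\ln T\le dK\ln(eT).$$
Telescoping and Jensen's inequality give
$$\sum_t\psi_t=\ln\mathbb E_{\pi_1}e^{-\eta\sum_t\hat f_t}\ge-\eta\sum_t\mathbb E_{\pi^*}\hat f_t-\mathrm{KL}(\pi^*\|\pi_1).$$
Take expectations, apply Proposition 4, and add $\gamma T$ for the exploratory predictions. We obtain
$$R\le\gamma T+\frac{dK\ln(eT)}\eta+2\eta\sigma^2T+1\le2\gamma T+\frac{BK\sqrt{dK}\ln(eT)}{c\gamma}+1 .$$
Choose $\gamma^2=BK\sqrt{dK}\ln(eT)/T$. If this exceeds $1/4$, the claim follows from $R\le T$. □

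Theorems 4, 5 and 6 combine as follows.

**COROLLARY 7.** *Let $d\ge\max\{K,B^2/K\}$. Against comparators of total hinge loss at most $12L$, the minimax regret of blind learners is*
$$\min\Big\{(B^2KLT)^{1/3},\ (BKT)^{1/2}(dK)^{1/4}\Big\},$$
*up to a constant factor in the first term and a factor $O(\sqrt{\log T})$ in the second. If also $dK\ge(BT/K)^{2/3}$ and the hinge loss is unrestricted, Banditron with a fixed rate is minimax optimal among blind learners up to a constant factor.*

**Remark II.** The exponent $2/3$ in [13] is therefore not a loss in the analysis. No choice of support functions, and no other statistic of past performance, can lower it in high dimension. Algorithm 1 escapes the bound by letting its rate depend on one bit about the current instance: whether the two best scores are close.

## 5. CONCLUSION

We showed that $\Theta(K(BT)^{2/3})$ exploratory predictions are necessary and sufficient for dimension-free $\sqrt T$ regret against the hinge loss, and we found the optimal regret below this threshold. We also found the best regret available when the exploration rate is learned from the past alone.

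Three questions remain open. Our upper bounds hold against both adaptive and oblivious adversaries, but our lower bounds need an adaptive one, so the tradeoff on sequences fixed in advance is not settled. Above the threshold, we have not shown that $B\sqrt{KT}$ is the smallest possible regret. Finally, Algorithm 2 uses exact expectations under log-concave measures, and we have not analyzed its running time. A practical algorithm with the same guarantee would be useful.
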